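# Matching the optimal expected utility with a larger knapsack

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the expected utility knapsack problem one selects items whose nonnegative values are random and possibly dependent. We ask by what factor the capacity must grow before an efficient algorithm can reach the full optimum of the original capacity. Let the scenarios be listed explicitly, and let the utility $f$ be continuous, nondecreasing, concave and nonlinear. The answer is the least $\lambda$ such that $\mathbb E f(c+tP_\lambda)\ge f(c+t)$ for all $c,t\ge0$, where $P_\lambda$ is Poisson with mean $\lambda$. When this factor is finite, a deterministic algorithm attains it with polynomially many arithmetic operations and evaluations of $f$ and $f'$. Every smaller factor is NP-hard. For square root utility the factor is about $1.412$.

*Keywords:* Expected utility, Knapsack problem, Resource augmentation, Submodular cover, Hardness of approximation

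*MSC:* 90C15, 68W25, 68Q17

## 1. Introduction

This paper determines how much extra capacity makes up for the intractability of the expected utility knapsack problem. The items $\mathcal U=\{1,\dots,n\}$ have a random nonnegative value vector $\tilde a$ and positive integer weights $b_i$, none larger than the integer capacity $B$. Writing $x(S)=\sum_{i\in S}x_i$, the problem is

$$\max_{S\subseteq\mathcal U}\{F(S):=\mathbb E f(\tilde a(S))\mid b(S)\le B\}.\tag{SP}$$

The utility $f:\mathbb R_+\to\mathbb R_+$ is fixed, continuous, nondecreasing, concave and nonlinear, with $f(0)=0$. We assume that $F$ is finite. It is then nondecreasing and submodular. We write $f'$ for the right derivative and $b_{\max}$ for the largest weight. For an explicit list of scenarios $a_1,\dots,a_N$, as in sample average approximation (SAA), the problem becomes

$$\max_{S\subseteq\mathcal U}\Big\{F^N(S):=\frac1N\sum_{r=1}^N f(a_r(S))\ \Big|\ b(S)\le B\Big\}.\tag{SA}$$

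Running times count exact arithmetic operations, comparisons, and evaluations of $f$ and $f'$.

Yu and Ahmed [1] studied how strict monotonicity of $f$ can improve the ratio $1-1/e$ of general submodular maximization [2, 3]. We ask whether the growth of $f$ can remove the loss altogether. Say that an algorithm *matches the optimum with factor $\lambda$* if it returns a set of weight at most $\lambda B$ that is at least as good as every set of weight at most $B$. Unlike a ratio of utilities, this guarantee does not change when a constant is added to $f$.

For general submodular functions no constant factor suffices. Reaching $1-\epsilon$ of the optimum takes a factor of about $\ln(1/\epsilon)$ [4], and reaching a target exactly is the submodular cover problem, whose approximability is logarithmic [3, 5]. For expected utility the answer is

$$\lambda(f)=\inf\{\lambda\ge1:\ \mathbb E f(c+tP_\lambda)\ge f(c+t)\ \text{ for all }c\ge0,\ t>0\},\tag{1}$$

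where $P_\lambda$ is a Poisson variable with mean $\lambda$ and $\inf\emptyset=\infty$. This is the least mean at which the decision maker, at any wealth, accepts a Poisson number of copies of a prize in place of one sure copy. Our contribution has three parts.

**The exact threshold:** If $\lambda(f)$ is finite, a deterministic polynomial time algorithm matches the optimum of (SA) with factor exactly $\lambda(f)$. Every smaller factor is NP-hard, even with unit weights. The same number is the approximation threshold for finding the lightest set that reaches a given expected utility (Corollary 8). We also find the best utility ratio for every smaller enlargement of the capacity (Theorem 16).

**Standard utility functions:** The threshold is finite if and only if the elasticity $tf'(t)/f(t)$ is bounded away from zero. When values are bounded by a constant $L$, we determine the threshold for every $f$ with completely monotone derivative. The table gives examples, with asymptotics as $L\to\infty$.

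| Utility | Values | Threshold |
|---|---|---|
| $t^p$, $0<p<1$ | arbitrary | the root $\lambda_p$ of $\mathbb E P_\lambda^{\,p}=1$ |
| $\ln(1+t)$ | at most $L$ | $(1+o(1))\ln\ln L$ |
| $1-(1+t)^{1-\beta}$, $\beta>1$ | at most $L$ | $(\beta-1)\ln L+O(1)$ |
| $1-e^{-\alpha t}$, $\alpha>0$ | at most $L$ | $\alpha L/(1-e^{-\alpha L})$ |

**SAA without loss of utility:** Suppose that each marginal utility is at most $\kappa$ times its mean. Then $O(\kappa n/\epsilon^2)$ samples and a further $\epsilon B+b_{\max}$ units of capacity suffice to reach the exact optimum of (SP) with high probability.

We end the introduction with the closest earlier work. For $0/1$ values and a cardinality constraint that must be respected, Barman, Fawzi and Fermé [6] obtained the ratio $\min_{k\ge1} \mathbb E f(P_k)/f(k)$ and proved it tight for sublinear $f$. See also [7, 8]. Makarychev and Sviridenko [9] proved the Poisson decoupling inequality that handles arbitrary values. The case of our Theorem 16 with no enlargement is essentially a combination of these works with [10]. For independent values, see Li and Deshpande [11]. To our knowledge, the factor needed to match the optimum has not been studied.

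That factor does not follow by scaling a fractional solution by $\lambda$, because no item can be bought twice. We condition on the items that saturate, as in the knapsack cover inequalities of Carr et al. [12]. This is the source of the wealth $c$ in (1). For the remaining items we use a water-filling relaxation of the kind used by Feng, Hu and Li [13] for Nash social welfare and scheduling, and the decoupling argument of [9]. Our hardness proof adapts the reductions of [3, 6].

## 2. Sample Average Approximation

In this section we show that a little capacity pays for the whole sampling error. For $i\notin S$ let $\Delta_i(S,a)=f(a(S)+a_i)-f(a(S))$, where $a_i$ is the value of item $i$ in the vector $a$.

**Assumption 1.** There is a $\kappa\ge1$ such that $\Delta_i(S,\tilde a)\le\kappa\,\mathbb E\Delta_i(S,\tilde a)$ almost surely, for all $S$ and $i\notin S$.

**Lemma 2.** *Let Assumption 1 hold and let $\eta,\gamma\in(0,1)$. Take $N\ge 3\kappa\eta^{-2}\ln(n2^n/\gamma)$ independent samples. With probability at least $1-\gamma$, all $S\subseteq T\subseteq\mathcal U$ satisfy*

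$$(1-\eta)(F(T)-F(S))\le F^N(T)-F^N(S)\le(1+\eta)(F(T)-F(S)).\tag{2}$$

*Proof.* For $T=S\cup\{i\}$, the Chernoff bound shows that (2) fails with probability at most $2\exp(-\eta^2N/(3\kappa))$. There are $n2^{n-1}$ such pairs. Summing along a chain from $S$ to $T$ gives the general case. ∎

The *$\epsilon$-extension* of a set is obtained by repeatedly adding the item with the largest increase of $F^N$ per unit weight. The process stops when the added weight reaches $\epsilon B$ or no item is left. It adds weight at most $\epsilon B+b_{\max}$.

**Theorem 3.** *Let Assumption 1 hold, let $\epsilon,\gamma\in(0,1)$, and take $N\ge75\kappa\epsilon^{-2}\ln(n2^n/\gamma)$ independent samples. With probability at least $1-\gamma$, the following holds for every set $S$. If $F^N(S)$ is at least the optimum of (SA), then the $\epsilon$-extension $S^+$ has $F(S^+)$ at least the optimum of (SP).*

*Proof.* Assume (2) with $\eta=\epsilon/5$, and let $S^*$ be optimal for (SP). Put

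$$A=F(S\cup S^*)-F(S),\qquad C=F(S\cup S^*)-F(S^*),$$

and define $A^N,C^N$ likewise from $F^N$. By hypothesis $A^N\le C^N$, so $(1-\eta)A\le(1+\eta)C$. Hence

$$F(S^*)-F(S)=A-C\le\frac{2\eta}{1+\eta}A.$$

If $S^+=\mathcal U$ we are done, so suppose that weight at least $\epsilon B$ was added. Let $T$ be the current set during the extension. While the gap $F^N(S\cup S^*)-F^N(T)$ is positive, submodularity gives an item of $S^*$ whose gain per unit weight is at least $1/B$ times the gap. Adding the chosen item $i$ therefore multiplies the gap by at most $e^{-b_i/B}$. Thus $F^N(S^+)-F^N(S)\ge(1-e^{-\epsilon})A^N$, and (2) gives

$$F(S^+)-F(S)\ge\frac{(1-\eta)(1-e^{-\epsilon})}{1+\eta}A\ge\frac{2\eta}{1+\eta}A.$$

The last step uses $(1-\eta)(1-e^{-\epsilon})\ge0.8\cdot0.6\,\epsilon\ge2\eta$. ∎

**Remark 4.** Let $f(t)=t^p$, and let all values lie in $[0,L]$ with means at least $\mu>0$. Then $p(nL)^{p-1}a_i\le\Delta_i(S,a)\le L^p$, so we may take $\kappa=n^{1-p}L/(p\mu)$.

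## 3. Matching the Optimum over a Larger Knapsack

We now turn to explicit scenarios. It is convenient to give scenario $r$ an initial wealth $c_r\ge0$. Except in Section 3.3, we write $F$ for the objective and $\mathrm{OPT}$ for the optimal value of

$$\max_{S\subseteq\mathcal U}\Big\{F(S)=\frac1N\sum_{r=1}^N f(c_r+a_r(S))\ \Big|\ b(S)\le B\Big\}.\tag{P}$$

Algorithm 1 guesses the $K$ heaviest items of an optimal set. On the remaining items it runs a perceptron-type search [14], which rounds an enlarged copy of each iterate. Its two subroutines are given in Lemmas 9 and 10.

**Algorithm 1: Match, with parameter $\lambda>1$**

```
K = ⌈4/(λ−1)⌉
for each G ⊆ U with |G| ≤ K and b(G) ≤ B
    record G
    if |G| = K
        U' = { i ∉ G : b_i ≤ b_j for all j ∈ G }
        record G ∪ Search(U', B − b(G), S ↦ F(G ∪ S))
Result: the recorded set with the largest value of F

Search(U, B, F)                      (returns ∅ if U is empty)
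    n = |U|,  σ = 1/(λn),  x = 0,  X = { x ∈ [0,1]^U : b·x ≤ B }
    repeat ⌈λ²n³⌉ times
        z_i = x_i + σ  and  y_i = min{1, λ z_i}  for all i
        round y to a set by Lemma 10, and keep that set
        compute w from z by Lemma 9
        if w ≠ 0:  x ← Euclidean projection of x + σw/‖w‖₁ onto X
    return the kept set with the largest value of F
```

The following condition lets us treat bounded and unbounded values together.

**Definition 5.** Let $L\in(0,\infty]$. A number $\lambda\ge1$ is *admissible for $(f,L)$* if

$$\mathbb E f(c+uP_{\lambda t/u})\ge f(c+t)\qquad\text{for all }c\ge0,\ t>0,\ \text{where }u=\min\{t,L\}.$$

The left side is continuous and nondecreasing in $\lambda$. So $\lambda$ is admissible for $(f,\infty)$ exactly when $\lambda\ge\lambda(f)$. Since $f$ is nonlinear, Jensen's inequality $\mathbb E f(tP_1)\le f(t)$ is strict, and hence $\lambda(f)>1$.

**Theorem 6.** *Let $\lambda>1$ be admissible for $(f,L)$. On every instance of (P) with item values at most $L$, Algorithm 1 returns a set $S$ with $b(S)\le\lambda B$ and $F(S)\ge\mathrm{OPT}$. It runs in time $n^{K}\,\mathrm{poly}(n,N,\lambda)$.*

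**Theorem 7.** *Fix rationals $c\ge0$ and $a>0$, and reals $\lambda\ge1$ and $\zeta>0$. For instances of (SA) with unit weights and values in $\{0,a,c\}$, it is NP-hard to distinguish the following cases.*

1. *Some set of $B$ items has value at least $f(c+a)$.*
2. *Every set of at most $\lambda B$ items has value at most $\mathbb E f(c+aP_\lambda)+\zeta$.*

**Corollary 8.** *If $\lambda(f)<\infty$, the optimum of (SA) can be matched with factor $\lambda(f)$ in polynomial time. Matching it with any constant factor $1\le\lambda<\lambda(f)$ is NP-hard. Both statements also hold for the approximation factor of $\min\{b(S)\mid F^N(S)\ge\tau\}$.*

*Proof.* The first statement is Theorem 6 with $L=\infty$. If $\lambda<\lambda(f)$, continuity gives rationals $c,a$ with $\mathbb E f(c+aP_\lambda)<f(c+a)$. Theorem 7 with small $\zeta$ then proves both hardness statements.

For the minimization problem we may assume $0<\tau\le F^N(\mathcal U)$. Bisection finds an integer $B$ such that Algorithm 1 reaches $\tau$ with capacity $B$ but not with capacity $B-1$. The failure shows that the minimum weight is at least $B$. The success gives a solution of weight at most $\lambda B$. ∎

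### 3.1. Proof of Theorem 6

For $y\in[0,1]^n$ let $\bar F(y)=\mathbb E F(R)$, where $R$ contains each item $i$ independently with probability $y_i$. The main step is a linear upper bound on $F$ whose value at $z$ is collected in full by rounding the enlarged point.

**Lemma 9.** *Let $\lambda\ge1$ be admissible for $(f,L)$, and let all item values be at most $L$. Given $z\in\mathbb R_+^n$, put $y_i=\min\{1,\lambda z_i\}$. In polynomial time one can compute $w\in\mathbb R_+^n$ such that*

$$F(T)\le\bar F(y)+w(T)-w\cdot z\qquad\text{for all }T\subseteq\mathcal U.\tag{3}$$

*Proof.* It suffices to treat one scenario and then average. Let its item values be $a_i$ and its initial wealth be $c_0$. Put

$$H=\{i:y_i=1\},\quad I=\{i\notin H:a_i>0\},\quad c=c_0+a(H),\quad g(v)=f(c+v)-f(c).$$

Then $\bar F(y)=f(c)+\mathbb E g(Z)$. Here $Z=\sum_{i\in I}a_iX_i$, and the $X_i$ are independent Bernoulli variables with means $\lambda z_i$.

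*The water level.* If $z(I)\le1$, set $t=0$. Otherwise let $t$ be the positive solution of

$$\sum_{i\in I}z_i\min\{a_i,t\}=t.$$

This solution exists because the left side is continuous and bounded, with slope $z(I)>1$ at zero. It can be found by sorting. Let $J=\{i\in I:a_i>t\}$ and $q=1-z(J)$. In both cases

$$q\ge0,\qquad\sum_{i\in I\setminus J}z_ia_i=qt.\tag{4}$$

Let $V$ be the random variable that equals $t$ with probability $q$, and $a_i$ with probability $z_i$ for each $i\in J$.

*The linear bound.* Put $s=g'(t)$ if $t>0$, and $s=0$ otherwise. Let $\theta=g(t)-st$. Define $h(v)=sv$ for $v\le t$ and $h(v)=g(v)-\theta$ for $v\ge t$. The function $h$ is nondecreasing and concave with $h(0)=0$, so it is subadditive. Concavity of $g$ gives $g\le\theta+h$.

Set $w_i=h(a_i)$ for $i\in I$, and $w_i=0$ otherwise. For every $T$,

$$F(T)\le F(T\cup H)=f(c)+g(a(T\cap I))\le f(c)+\theta+w(T).$$

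By (4),

$$\theta+w\cdot z=\theta+sqt+\sum_{i\in J}z_i\,(g(a_i)-\theta)=q\,g(t)+\sum_{i\in J}z_i\,g(a_i)=\mathbb E g(V).$$

Therefore

$$F(T)\le\mathbb E f(c+V)+w(T)-w\cdot z.\tag{5}$$

It remains to prove $\bar F(y)\ge\mathbb E f(c+V)$.

*Comparison with Poisson variables.* If $Y$ takes values in $[0,u]$ and $\varphi$ is nondecreasing and concave, then

$$\mathbb E\varphi(Y)\ge\mathbb E\varphi(uP_{\mathbb EY/u}).\tag{6}$$

Indeed, the line through $(0,\varphi(0))$ and $(u,\varphi(u))$ lies below $\varphi$ on $[0,u]$ and above it on $\{0,u,2u,\dots\}$, and the two variables have the same mean. By conditioning on the other summands, we can apply (6) to one summand of $Z$ at a time.

Suppose first that $t>L$. Then $J=\emptyset$ and $V=t$. Using (6) with $u=L$, then (4) and admissibility, we get

$$\bar F(y)\ge\mathbb E f(c+LP_{\lambda t/L})\ge f(c+t).$$

Now suppose that $t\le L$. Use (6) with $u=t$ for $i\in I\setminus J$, and with $u=a_i$ for $i\in J$. By (4), this replaces $Z$ with the sum of independent variables

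$$tP_{\lambda q}+\sum_{i\in J}a_iP_{\lambda z_i}.$$

This sum has the law of $V_1+\dots+V_{P_\lambda}$, where the $V_j$ are copies of $V$ and all variables are independent. For $k\ge1$, concavity gives $f(c+V_1+\dots+V_k)\ge\frac1k\sum_j f(c+kV_j)$. Hence

$$\bar F(y)\ge\mathbb E f(c+VP_\lambda).\tag{7}$$

Since $V\le L$, conditioning on $V$ and using admissibility bounds the right side below by $\mathbb E f(c+V)$. ∎

Next we round $y$ with no loss of utility. Pipage rounding [15] needs values of $\bar F$, which we only approximate. We therefore estimate the *deficit* $D(y)=F(\mathcal U)-\bar F(y)$, because one extra item repairs a small relative error in the deficit.

**Lemma 10.** *Given $y\in[0,1]^n$, one can find in deterministic polynomial time a set $S$ with $F(S)\ge\bar F(y)$ and $b(S)\le b\cdot y+3b_{\max}$.*

*Proof.* Round every coordinate up to a multiple of $1/n$. This adds weight at most $b_{\max}$ and does not increase $D$. All later points stay on this grid. Let $\eta=n^{-3}$.

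*Estimating the deficit.* We round distribution functions, as in approximate knapsack counting [16]. Fix a scenario with wealth $c_0$ and item values $a_j$. Let $\Phi_0$ be the indicator of $[0,\infty)$. Obtain $\Phi_j$ from

$$(1-y_j)\Phi_{j-1}(v)+y_j\Phi_{j-1}(v-a_j)$$

by rounding positive values up to integer powers of $1+\eta$.

By induction, $\Phi_j$ is a nondecreasing step function with all jumps in $[0,a(\mathcal U)]$. It lies between the distribution function of $a(R\cap\{1,\dots,j\})$ and $(1+\eta)^j$ times that function. Its positive values lie in $[n^{-n},(1+\eta)^n]$, so it has polynomially many steps.

The function $v\mapsto f(c_0+a(\mathcal U))-f(c_0+v)$ is nonnegative and nonincreasing on $[0,a(\mathcal U)]$, so its superlevel sets are initial segments. Integrating it against $\Phi_n$ and averaging over scenarios therefore gives a number between $D(y)$ and $(1+\eta)^nD(y)$.

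*Rounding.* Order the items so that $b_1\ge\dots\ge b_n$. While at least two coordinates are fractional, let $i<j$ be the first two. Consider the two points at which the line through $y$ with direction $e_i-e_j$ leaves the cube. By submodularity $D$ is concave on this line, so one of the two has deficit at most $D(y)$. Move to the point with the smaller estimate. At the end, round up the remaining fractional coordinate, if there is one.

Each move makes a coordinate integral. So the resulting set $S_0$ has deficit at most $(1+\eta)^{n^2}\le e^{1/n}$ times the original deficit.

When a prefix sum $y_1+\dots+y_k$ first changes, the prefix contains exactly one fractional coordinate. Integral coordinates never change, so each prefix sum grows by at most one in total. With $b_{n+1}=0$, the weight grows by at most $\sum_k(b_k-b_{k+1})=b_{\max}$.

*Repair.* If $S_0\ne\mathcal U$, add the item of largest marginal value. By submodularity the marginal values sum to at least $F(\mathcal U)-F(S_0)$. The deficit is thus multiplied by at most $1-1/n\le e^{-1/n}$, which cancels the earlier increase. ∎

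**Lemma 11.** *Under the hypotheses of Lemma 9, Search runs in time $\mathrm{poly}(n,N,\lambda)$ and returns a set $S$ with $F(S)\ge\mathrm{OPT}$ and $b(S)\le\lambda B+4b_{\max}$.*

*Proof.* In every iteration $b\cdot y\le\lambda B+\lambda\sigma b(\mathcal U)\le\lambda B+b_{\max}$. By Lemma 10, it suffices to show that $\bar F(y)\ge\mathrm{OPT}$ in some iteration.

Let $x^*\in X$ be the indicator vector of an optimal set. If $\bar F(y)<\mathrm{OPT}$, then (3) gives $w\cdot x^*>w\cdot z$. So $w\ne0$, and $d=w/\|w\|_1$ satisfies $d\cdot(x^*-x)>\sigma$. Projection onto $X$ does not increase the distance to $x^*$, and $\|d\|_2\le1$. The next iterate $x'$ therefore satisfies

$$\|x'-x^*\|_2^2\le\|x+\sigma d-x^*\|_2^2<\|x-x^*\|_2^2-\sigma^2.$$

The initial squared distance is at most $n$. So this cannot happen in all $\lceil n/\sigma^2\rceil=\lceil\lambda^2n^3\rceil$ iterations.

The projection of a point $v$ has coordinates $\min\{1,\max\{0,v_i-\xi b_i\}\}$, where $\xi\ge0$ is the least number that makes this point feasible. It is found by sorting. ∎

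We can now prove the theorem. In each call to Search, every item weighs at most $b(G)/K$, and the objective has the form (P) with wealths $c_r+a_r(G)$. Each recorded set therefore weighs at most

$$b(G)+\lambda(B-b(G))+4b(G)/K\le\lambda B.$$

Let $S^*$ be optimal. If $|S^*|\le K$, then $S^*$ is recorded. Otherwise let $G$ consist of its $K$ heaviest items. Then $S^*\setminus G$ is feasible in the corresponding call, and Lemma 11 yields a recorded set of value at least $F(S^*)$. ∎

### 3.2. Proof of Theorem 7

We use the following form of Label Cover [6, Proposition 3.2 of the arXiv version]. An instance is a regular $h$-uniform hypergraph $(W,E)$ with label sets $\Sigma,\Gamma$ and maps $\pi_{e,v}:\Sigma\to\Gamma$ for $v\in e$. For fixed $h\ge2$, $\delta>0$ and sufficiently large constant $|\Gamma|$, it is NP-hard to distinguish these cases.

* YES: some labeling of $W$ gives all vertices of each edge $e$ the same image under the maps $\pi_{e,v}$.
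* NO: under every labeling, at most a $\delta$ fraction of the edges contain two vertices with the same image.

*Constants.* Write $g(t)=f(c+at)=st+g_0(t)$, where $s=\lim_{t\to\infty}g(t)/t$. Then $g_0$ is nonnegative, nondecreasing, concave and $o(t)$. Choose $\mu>\lambda$ and $h\ge2$ so that $\mu'=\mu h/(h-1)$ satisfies

$$\mathbb E g(P_{\mu'})\le\mathbb E g(P_\lambda)+\zeta/3.$$

Choose $C>0$ with $g_0(t)\le\zeta t/(3\mu)+C$ for all $t\ge0$. Choose $M$, and then $\delta$, so that $C(\mu/M+\delta h^2M^2)\le\zeta/3$. By taking disjoint copies of the instance, we may assume $\lambda(|W|+1)\le\mu|W|$.

*Construction.* There is an item $(v,\ell)$ for each $v\in W$ and $\ell\in\Sigma$, and one further item whose value is always $c$. All weights are one, and $B=|W|+1$.

There is a scenario $(e,\omega)$ for each edge $e=(v_1,\dots,v_h)$ and each map $\omega:\Gamma\to\{1,\dots,h\}$. In this scenario, item $(v,\ell)$ has value $a$ if $v=v_j$ and $\omega(\pi_{e,v}(\ell))=j$ for some $j$. Otherwise it has value zero. The construction has polynomial size.

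*YES case.* Take the items of the labeling and the further item. In scenario $(e,\omega)$ all labels on $e$ have one image $k$. Only the item at position $\omega(k)$ has value $a$, so the total is always $c+a$.

*NO case.* Let $|S|\le\lambda B$. Let $S_v$ be the set of labels chosen at $v$, and put $m_e=\sum_{v\in e}|S_v|$. By regularity, a uniformly random edge has $\mathbb E m_e\le h\mu$. Let $Z$ count the chosen label items that have value $a$ in a random scenario. Then

$$F(S)\le\mathbb E g(Z),\qquad\mathbb E[Z\mid e]=m_e/h.$$

Call $e$ *good* if $m_e\le hM$ and the sets $\pi_{e,v}(S_v)$, $v\in e$, are pairwise disjoint. Call it *bad* otherwise. By Markov's inequality, at most a $\mu/M$ fraction of the edges violate the first condition. Now label each vertex with a uniform element of $S_v$, or arbitrarily if $S_v$ is empty. An edge that violates only the second condition gets two equal images with probability at least $(hM)^{-2}$. So the fraction of bad edges is at most $\mu/M+\delta h^2M^2$.

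On a good edge, $Z=\sum_{k\in\Gamma}n_kY_k$. Here $n_k$ counts the chosen labels with image $k$, and the $Y_k$ are independent Bernoulli variables with mean $1/h$. By the concavity argument before (7), replacing $n_kY_k$ with a sum of $n_k$ independent copies of $Y_k$ does not decrease the expectation of $g_0$. Each copy is stochastically dominated by $P_{1/(h-1)}$, because $1-e^{-1/(h-1)}\ge1/h$. Hence

$$\mathbb E[g_0(Z)\mid e]\le\psi\Big(\frac{m_e}{h-1}\Big),\qquad\text{where }\psi(t)=\mathbb E g_0(P_t).$$

The function $\psi$ is nonnegative. It is nondecreasing and concave, since its first two derivatives are expectations of the first two differences of $g_0$.

On a bad edge we use $\mathbb E[g_0(Z)\mid e]\le\zeta m_e/(3\mu h)+C$. Averaging over all edges and applying Jensen's inequality to $\psi$ gives

$$F(S)\le s\mu+\psi(\mu')+\frac{2\zeta}3\le\mathbb E g(P_{\mu'})+\frac{2\zeta}3\le\mathbb E f(c+aP_\lambda)+\zeta.\qquad∎$$

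### 3.3. Combining SAA and Algorithm 1

We return briefly to (SP), with $\tilde a$ available only through samples.

**Theorem 12.** *Let Assumption 1 hold with known $\kappa$. Let all values be at most $L\in(0,\infty]$, and let the constant $\lambda>1$ be admissible for $(f,L)$. Given $\epsilon,\gamma\in(0,1)$, one can find a set of weight at most $(\lambda+\epsilon)B+b_{\max}$ in time $\mathrm{poly}(n,\kappa,1/\epsilon,\log(1/\gamma))$. With probability at least $1-\gamma$, its expected utility is at least the optimum of (SP).*

*Proof.* Draw the sample required by Theorem 3, run Algorithm 1 on it, and return the $\epsilon$-extension of the result. Theorems 3 and 6 give the claim. ∎

### 3.4. Power utility function

For $0<p<1$ let $\lambda_p$ be the root of

$$\mathbb E P_\lambda^{\,p}=e^{-\lambda}\sum_{k\ge1}\frac{k^p\lambda^k}{k!}=1.$$

Numerically, $\lambda_{1/2}\approx1.412$. Power utility turns out to be the hardest utility of a given elasticity.

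**Theorem 13.** *For $f(t)=t^p$ we have $\lambda(f)=\lambda_p\le2+\ln(1/p)$. For general $f$, let $p=\inf_{t>0}tf'(t)/f(t)$. If $p=0$, then $\lambda(f)=\infty$. If $p>0$, then $\lambda(f)\le\lambda_p$ and $\lambda(f)e^{\lambda(f)}\ge1/p$.*

*Proof.* Suppose that $p>0$. Fix $c\ge0$ and let $g(t)=f(c+t)-f(c)$. By concavity,

$$\frac{g(t)}t\le\frac{f(c+t)}{c+t}\le\frac{g'(t)}p.$$

So $g(t)/t^p$ is nondecreasing, and $g(kt)\ge k^pg(t)$ for every integer $k\ge0$. Thus

$$\mathbb E f(c+tP_\lambda)\ge f(c)+\mathbb E P_\lambda^{\,p}\cdot(f(c+t)-f(c)).\tag{8}$$

This proves $\lambda(f)\le\lambda_p$. For $f(t)=t^p$, taking $c=0$ in (1) gives equality.

At $\lambda=2+\ln(1/p)$ we have

$$\mathbb E P_\lambda^{\,p}\ge1-e^{-\lambda}+(2^p-1)\Pr\{P_2\ge2\}\ge1-pe^{-2}+p(1-3e^{-2})\ln2>1,$$

which proves the bound on $\lambda_p$.

Finally, let $\lambda$ satisfy the condition in (1). Since $f(kt)\le f(t)+ktf'(t)$ for $k\ge1$,

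$$f(t)\le\mathbb E f(tP_\lambda)\le(1-e^{-\lambda})f(t)+\lambda tf'(t).$$

Hence $p\ge e^{-\lambda}/\lambda$, which proves the remaining statements. ∎

In particular, $\lambda(f)=(1+o(1))\ln(1/p)$ as the least elasticity $p$ tends to zero, uniformly over $f$.

### 3.5. Logarithmic and exponential utility functions

By Theorem 13, these utilities have $\lambda(f)=\infty$. We therefore bound the values. Their derivatives are *completely monotone*, meaning that $f'(t)=\int_{[0,\infty)}e^{-ut}\,d\nu(u)$ for a nonnegative measure $\nu$.

A nonlinear $f$ with this property is strictly increasing and strictly concave. So for each $a>0$ there is a unique $\ell(a)>1$ with $\mathbb E f(aP_{\ell(a)})=f(a)$.

**Theorem 14.** *Let $f'$ be completely monotone and fix $0<L<\infty$. For instances with values in $[0,L]$, Corollary 8 holds with $\lambda(f)$ replaced by $\lambda(f,L)=\sup_{0<a\le L}\ell(a)$.*

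*Proof.* Hardness follows from Theorem 7 with $c=0$. For the algorithm, we show that $\lambda\ge\ell(a)$ implies

$$\mathbb E f(c+aP_{\lambda s})\ge f(c+sa)\qquad\text{for all }c\ge0,\ s\ge1.\tag{9}$$

Taking $a=\min\{t,L\}$ and $s=t/a$ then shows that $\lambda(f,L)$, if finite, is admissible for $(f,L)$.

Let $\chi(u)=\lambda(1-e^{-ua})$. The left side of (9) minus the right side equals $\int k_{c,s}\,d\nu$, where

$$k_{c,s}(u)=\frac{e^{-uc}}u\big(e^{-sua}-e^{-s\chi(u)}\big)=\frac1u\int_{ua}^{\chi(u)}\big[se^{-uc-(s-1)v}\big]\,e^{-v}\,dv.$$

The integral is oriented, and $k_{c,s}$ extends continuously to $u=0$.

Since $\lambda>1$, there is a unique $u_*>0$ with $\chi(u_*)=u_*a$. Let $M>0$ be the value of the bracket at $u=u_*$ and $v=u_*a$. If $0<u<u_*$, then $ua<\chi(u)<u_*a$, and the bracket is at least $M$ on the range of integration. If $u>u_*$, then $u_*a<\chi(u)<ua$, so the orientation is negative and the bracket is at most $M$.

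In both cases $k_{c,s}\ge Mk_{0,1}$. Finally, $\int k_{0,1}\,d\nu=\mathbb E f(aP_\lambda)-f(a)\ge0$. ∎

**Corollary 15.** *For the last three utilities in the table of Section 1, the threshold is $\ell(L)$ and has the value stated there.*

*Proof.* For these utilities $-tf''(t)/f'(t)$ is nondecreasing. So for $a\le L$, the function $t\mapsto f(Lt)$ has everywhere at least the absolute risk aversion of $t\mapsto f(at)$. By Pratt's theorem [17], it is an increasing concave transform of that function. Jensen's inequality now gives $\ell(a)\le\ell(L)$.

Put $\lambda=\ell(L)$. For exponential utility, the defining equation reads $\lambda(1-e^{-\alpha L})=\alpha L$. For logarithmic utility it reads

$$e^{-\lambda}\ln(1+L)=\mathbb E\Big[\ln\frac{1+LP_\lambda}{1+L};\ P_\lambda\ge1\Big].$$

For $L\ge1$, the right side lies between $\ln(3/2)\Pr\{P_1\ge2\}$ and $\ln(1+\lambda)$. Hence $\lambda=(1+o(1))\ln\ln L$.

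For $f(t)=1-(1+t)^{1-\beta}$ the equation reads

$$e^{-\lambda}(1+L)^{\beta-1}=1-\mathbb E\Big[\Big(\frac{1+L}{1+LP_\lambda}\Big)^{\beta-1};\ P_\lambda\ge1\Big].$$

For $L\ge1$, the right side lies between $(1-(2/3)^{\beta-1})\Pr\{P_1\ge2\}$ and $1$. Hence $\lambda=(\beta-1)\ln L+O(1)$. ∎

### 3.6. Capacities below the threshold

We return to unbounded values. Algorithm 1 remains optimal when $\lambda$ is too small to match the optimum. Define

$$\rho(f,\lambda)=\inf_{c\ge0,\ t>0}\frac{\mathbb E f(c+tP_\lambda)}{f(c+t)}\in(0,1].$$

**Theorem 16.** *Fix $\lambda\ge1$, put $\rho=\rho(f,\lambda)$, and allow solutions of (SA) to weigh up to $\lambda B$. If $\lambda>1$, Algorithm 1 attains value $\rho\cdot\mathrm{OPT}$. If $\lambda=1$, every constant ratio below $\rho$ is attainable in polynomial time. In both cases every constant ratio above $\rho$ is NP-hard.*

*Proof.* Hardness follows from Theorem 7. With $L=\infty$, inequalities (5) and (7) do not use admissibility. Inequality (7) gives $\bar F(y)\ge\rho\,\mathbb E f(c+V)$ in each scenario, so

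$$\rho F(T)\le\bar F(y)+\rho\,(w(T)-w\cdot z).$$

The proofs of Lemma 11 and Theorem 6 now apply with $\rho\cdot\mathrm{OPT}$ in place of $\mathrm{OPT}$. This settles $\lambda>1$.

For $\lambda=1$ we enumerate and trim in the manner of [10]. Let $1/(5\epsilon)$ be a large integer. For each feasible $G$ with $|G|\le\epsilon^{-2}$, put $B'=B-b(G)$. Run Search with capacity $B'$ and objective $F(G\cup\cdot)$ on the other items of weight at most $\epsilon B'$. It returns a set $S$ of weight at most $(1+4\epsilon)B'$.

If $b(S)>B'$, form $1/(5\epsilon)$ disjoint blocks in $S$, each weighing between $4\epsilon B'$ and $5\epsilon B'$. Delete the block whose removal loses least. This restores feasibility, and by submodularity it loses at most $5\epsilon F(G\cup S)$.

If an optimal set $S^*$ has at most $\epsilon^{-2}$ items, it is enumerated. Otherwise let $G$ be its first $\epsilon^{-2}$ items in greedy order of marginal value. Each other item of $S^*$ adds at most $\epsilon^2\mathrm{OPT}$ to any superset of $G$, and at most $1/\epsilon$ of them weigh more than $\epsilon B'$. The restricted instance thus has optimum at least $(1-\epsilon)\mathrm{OPT}$. The best set found has value at least $(1-5\epsilon)(1-\epsilon)\rho\cdot\mathrm{OPT}$. ∎

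For power utility, (8) and the choice $c=0$ give $\rho=\min\{1,\mathbb E P_\lambda^{\,p}\}$. The approximation threshold for square root utility therefore rises from about $0.773$ at capacity $B$ to exactly $1$ at capacity $\lambda_{1/2}B$. These guarantees do not depend on $B$, whereas the ratio stated in [1] for power utility tends to $1-1/e$ as $B$ grows.
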